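# Random Probes and Non-clairvoyant Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler that uses learned predictions should be nearly optimal when they are correct and $R$-competitive when they are not. We prove that, for job weights in $[1,\rho]$, the best consistency of a randomized $R$-robust scheduler is $1+\Theta\big(R^{-2}/(\log R+R/\rho)\big)$. With predicted lengths and $\rho=o(R/\log R)$, which includes unit weights, we also find the leading constant: the best consistency is $1+(3/40+o(1))\rho/R^3$.

## 1. Scheduling with Predictions

In non-clairvoyant scheduling, $n$ jobs are available at time $0$ on one machine. Job $j$ has a known weight $w_j\in[1,\rho]$ and a length $p_j>0$ that is revealed only when the job finishes. We allow $\rho=\infty$, which covers arbitrary weights after scaling. The machine may be preempted and shared. The cost is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. Equivalently, each unit of time costs the total unfinished weight.

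Call $x_j=p_j/w_j$ the *ratio* of job $j$. The optimal cost $\mathrm{OPT}$ is attained by running the jobs in order of non-decreasing ratio [1]. Weighted round robin (WRR) shares the machine in proportion to the weights and costs at most $2\,\mathrm{OPT}$ [2, 3].

The algorithm receives either predicted lengths [4] or a predicted optimal order [5]. It is *$c$-consistent* if its expected cost is at most $c\,\mathrm{OPT}$ whenever the prediction is correct. It is *$R$-robust* if its expected cost is at most $R\,\mathrm{OPT}$ for every fixed instance and prediction. For $R\ge2$, let
$$c_{\rm len}(R,\rho)\quad\text{and}\quad c_{\rm ord}(R,\rho)$$
be the infimum of the consistency of $R$-robust randomized algorithms in the two models. The guarantees must hold for every $n$. Predicted lengths induce an order, so $c_{\rm len}\le c_{\rm ord}$.

Purohit, Svitkina and Kumar [4] obtained consistency $1+O(1/R)$ for unit weights, and Lindermayr and Megow [5] obtained $R/(R-2)$ for arbitrary weights. The unit-weight trade-off was studied further in [6, 7, 8]. Benomar and Perchet [9] determined it for *deterministic* algorithms. In both prediction models it equals
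$$R\Big(1-\big(1-\tfrac{R+2}{R^2}\big)^{R/(R+2)}\Big)=1+\frac{1+o(1)}{R^2}.$$
They also gave a randomized algorithm with consistency $1+(1/3+o(1))/R^2$, and left the randomized frontier open. Testing a prediction on sampled jobs is an idea from [7, 10, 11]. Switching to round robin once the prediction is refuted appears in [6].

We use the following notation. The *level* $e_j(t)$ of job $j$ is the work it has received by time $t$, divided by $w_j$. Thus job $j$ finishes at level $x_j$. For a set $A$ of jobs, $\mathrm{OPT}_A$ is the optimal cost of $A$ alone, and
$$N_A(z)=\sum_{j\in A}w_j\,I[x_j>z].$$
We omit $A$ when it contains all jobs. Jobs are numbered in the predicted order, and $W_j=\sum_{i\ge j}w_i$. The first unfinished job is the *leader*.

## 2. Random Probes and the Optimal Trade-off

This section establishes three results. First, with universal constants, for all $R\ge2$ and $1\le\rho\le\infty$,
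$$c_{\rm len}(R,\rho)-1\ \asymp\ c_{\rm ord}(R,\rho)-1\ \asymp\ \frac1{R^2(\log R+R/\rho)}.\tag{1}$$
In particular, the answer for arbitrary weights is $1+\Theta(1/(R^2\log R))$. Next, if $R\to\infty$ and $\rho=o(R/\log R)$, then
$$c_{\rm len}(R,\rho)=1+\Big(\frac3{40}+o(1)\Big)\frac{\rho}{R^3},\tag{2}$$
$$c_{\rm ord}(R,\rho)\ge1+\Big(\frac3{20}-o(1)\Big)\frac{\rho}{R^3}.\tag{3}$$

At $\rho=1$, equation (2) answers the question of [9] with the exact leading term. By (3), predicted lengths are strictly more useful than a predicted order, although the two are equally useful to deterministic algorithms. We do not determine the exact frontier at a fixed $R$, or the leading constant outside the setting of (2).

Theorem 1 gives all the lower bounds. Theorems 2 and 3 give the upper bounds in (1) and (2).

We start from two known decompositions of the cost. The decomposition into pairs is classical [2]. Splitting a rank-weighted sum into one binary problem per threshold is used, for linear DCG, by Jin and Geng [12].

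**Lemma 1.** *For every set $A$ of jobs,*
$$\mathrm{OPT}_A=\sum_{i\le j;\ i,j\in A}w_iw_j\min(x_i,x_j)\ \ge\ \frac12\int_0^\infty\big(N_A(z)^2+N_A(z)\big)\,dz.\tag{4}$$
*If $x_1\le\dots\le x_n$, every schedule satisfies*
$$\mathrm{cost}-\mathrm{OPT}\ \ge\ \sum_{i<j}d_{ij},\qquad d_{ij}=w_iw_j\big(e_i(C_j)+e_j(C_i)-x_i\big),\tag{5}$$
*with equality if it never idles. If $C_i\le C_j$, then $d_{ij}$ is $w_i$ times the work that $j$ has received by time $C_i$. Otherwise $d_{ij}\ge w_iw_j(x_j-x_i)$.*

**Proof.** We have $C_j\ge\sum_iw_ie_i(C_j)$, with equality in the absence of idling. Multiplying by $w_j$ and summing gives the formula for $\mathrm{OPT}_A$, and then (5). The statements about $d_{ij}$ hold because a finished job has level equal to its ratio.

Since $\min(x_i,x_j)=\int_0^\infty I[x_i>z]I[x_j>z]\,dz$, we have
$$\mathrm{OPT}_A=\frac12\int N_A^2+\frac12\sum_{j\in A}w_j^2x_j.$$
As $w_j\ge1$, the last sum is at least $\int N_A$. ∎

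We will use three consequences without further comment:

- The optimal costs of disjoint sets of jobs sum to at most $\mathrm{OPT}$.
- $\mathrm{OPT}\ge\sum_jw_jp_j\ge\int N\ge\max_jx_j$.
- Finishing any partial schedule by WRR adds at most $2\,\mathrm{OPT}$.

For example, let $w=(1,1,2)$ and $x=(1,2,3)$, so that $\mathrm{OPT}=22$. If job 3 is first probed with one unit of work, the cost becomes $24$. The price of the probe is its work times the weight that it overtakes.

The lower bound keeps the first job and shortens the others, as in [6]. We choose the short lengths at random, so that a probe detects the change with probability proportional to its price.

**Theorem 1.** *For all $R\ge2$ and $\rho\ge1$,*
$$c_{\rm len}(R,\rho)-1=\Omega\Big(\frac1{R^2(\log R+R/\rho)}\Big).$$
*If $R\to\infty$ and $\rho=o(R/\log R)$, then the lower bound in (2) and the bound (3) hold.*

**Proof.** *The weights.* Let $w_1=1$. For $j\ge2$, put $s_j=\sum_{i<j}w_i$ and $w_j=\min(s_j,\rho)$. Stop at the first $n$ for which the total weight $W$ is at least $2R$. Then $W<2R+w_n$ and $w_n\le\min(\rho,2R)$.

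Write $L=\log_2W$. Since $v\le\log_2(1+v)$ on $[0,1]$,
$$\sum_{j\ge2}w_j/s_j\le L.$$
At most $L$ jobs have $w_j=s_j$, so $n-1\le L+W/\rho$. Set
$$\Lambda=\frac{5W}{12\rho}+2L,\qquad \tau=\frac1{2\Lambda}.$$

*The bad instance.* Let $p_1=1$ and $p_j=\tau U_j/s_j$ for $j\ge2$, where the $U_j$ are independent and uniform on $(0,1)$. By (4), its optimal cost is $1+\sum_{j\ge2}Q_j$, where
$$Q_j=w_jp_j+\sum_{i<j}\min(w_ip_j,w_jp_i).$$
We claim that $\mathbb EQ_j\le\tau(5/12+w_j/s_j)$.

Replacing each minimum by $w_ip_j$ gives $\mathbb EQ_j\le\tau\big(\frac12+\frac{w_j}{2s_j}\big)$. This suffices when $s_j\le6w_j$. Otherwise $w_j=\rho$ and $s_j>6\rho$. Each job $2\le i<j$ with $s_i\ge\rho$ also has weight $\rho$, and
$$\mathbb E\min(\rho p_j,\rho p_i)=\frac{\rho\tau}{s_j}\int_0^1(1-v)\Big(1-\frac{s_i}{s_j}v\Big)dv=\frac{\rho\tau}{s_j}\Big(\frac12-\frac{s_i}{6s_j}\Big).$$
These values $s_i$ increase in steps of $\rho$, from below $2\rho$ up to $s_j-\rho$. Therefore
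$$\sum_i\rho s_i\ge\int_\rho^{s_j-\rho}v\,dv=\frac{s_j^2}2-\rho s_j.$$
The first estimate thus improves by at least $\tau\big(\frac1{12}-\frac{\rho}{6s_j}\big)$, which proves the claim.

The expected optimal cost is consequently at most $1+\tau\Lambda=3/2$. Let $T$ be the first completion time of an $R$-robust algorithm on the bad instance. Its cost is at least $WT\ge2RT$, so
$$\mathbb ET\le3/4.\tag{6}$$

*The correctly predicted instances.* For $\delta\in(0,1]$, define ratios
$$y_1=1,\qquad y_j=y_{j-1}+\frac{\tau}{\delta w_js_j}.$$
Then $y_n\le1+\tau L/\delta$, and
$$\mathrm{OPT}(y)\le(1+\tau L/\delta)\,W(W+w_n)/2.\tag{7}$$
Suppose the algorithm is $c$-consistent, and put $X=(c-1)\mathrm{OPT}(y)$.

For length predictions take $\lambda=\delta=1$ and predict the lengths $w_jy_j$. For order predictions take any $\lambda\in[\delta,1]$ and predict the order $1,\dots,n$. In either case the prediction is correct for the instance with ratios $\lambda y$. The bad instance receives the same prediction.

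Fix the algorithm's random seed and run it on $\lambda y$. Let $b_j$ be the work that job $j$ has received at the first completion time. By Lemma 1, $d_{ij}\ge w_i\min(b_j,\tau/s_j)$ for all $i<j$. Hence
$$\mathrm{cost}-\mathrm{OPT}(\lambda y)\ \ge\ \sum_{j\ge2}\min(s_jb_j,\tau)\ =\ \tau\sum_{j\ge2}\Pr_U[p_j\le b_j].$$

Suppose $b_j<p_j$ for every $j\ge2$. These jobs are shorter in the bad instance than in $\lambda y$, so job 1 finishes first on $\lambda y$. The two runs coincide until then, and so $T\ge\lambda$. Averaging over the seed gives
$$\Pr[T\ge\lambda]\ge1-\lambda X/\tau.\tag{8}$$

For length predictions, (6) and (8) give $X\ge\tau/4$. By (7),
$$c-1\ \ge\ \frac1{\big(\frac{5W}{3\rho}+10L\big)\,W(W+w_n)}.$$
Since $W<4R$, the first assertion follows. If $\rho=o(R/\log R)$, then $W\sim2R$, $w_n=o(W)$ and $L=o(W/\rho)$. The right side is then $(3/40-o(1))\rho/R^3$.

For order predictions, integrating (8) over $[\delta,1]$ gives $3/4\ge1-\delta-X/(2\tau)$. Thus $X\ge\tau(1/2-2\delta)$. Choose $\delta=\sqrt{\tau L}$, so that both $\delta$ and $\tau L/\delta$ tend to zero. The preceding bound is doubled asymptotically, which is (3). ∎

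To match this bound we need a cheap probe that rarely survives unless $\mathrm{OPT}$ is large. Fix $r\ge4$ and put $q=1-1/r$. For $b\ge0$, define
$$\text{block }b=\{j:\ q^{b+1}W_1<W_j\le q^bW_1\},\qquad \kappa_b=q^bW_1/r.$$
Blocks consist of consecutive jobs and may be empty. If $\ell$ is the last job of block $b$, then $W_\ell>(r-1)\kappa_b$, and the other jobs of the block have total weight below $\kappa_b$.

**Lemma 2.** *Let block $b$ have last job $\ell$, and suppose $\kappa=\kappa_b>1$. For $j\ge\ell$, put $s_j=\kappa+\sum_{\ell\le i<j}w_i$. There is a distribution of pairs $(J,\theta)$, with $J\ge\ell$ and $\theta\ge0$, that does not depend on the lengths and has these properties:*

*(a) $\theta<\kappa^{-2}$ and $w_J\theta\le\kappa^{-1}$.*

*(b) For all lengths and all $u>0$, $\ \Pr[x_J>\theta u]\le\sqrt{2\,\mathrm{OPT}/u}$.*

*(c) $\mathbb E[w_Js_J\theta]\le\beta$, where $\beta=\min\{1/\log_2(r/2),\ \rho/(r-1)\}$.*

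**Proof.** Take disjoint groups $G\subseteq\{\ell,\dots,n\}$ of weights $\omega_G\ge\kappa$, and positive numbers $\pi_G$ that sum to one. Choose $G$ with probability $\pi_G$. Given $G$, independently choose $J\in G$ in proportion to weight and $\theta$ uniformly in $[0,\pi_G/\omega_G^2)$.

Property (a) is immediate. Property (b) follows from (4) and two applications of the Cauchy–Schwarz inequality:
$$\Pr[x_J>\theta u]=\sum_G\frac{\omega_G}u\int_0^{\pi_Gu/\omega_G^2}N_G(z)\,dz\le\sum_G\sqrt{\frac{2\pi_G\mathrm{OPT}_G}u}\le\sqrt{\frac{2\,\mathrm{OPT}}u}.$$

For (c), we use the better of two choices of groups.

The first is the single group $\{\ell,\dots,n\}$. Here $s_J\le2W_\ell$, so
$$\mathbb E[w_Js_J\theta]\le\rho/W_\ell\le\rho/(r-1).$$

The second cuts $\ell,\dots,n$ into consecutive groups. A group that starts at job $i$ is the shortest run of weight at least $\sigma_G:=s_i$. An incomplete final run is discarded. Put $g_G=\omega_G/\sigma_G\ge1$ and $\Gamma=\sum_Gg_G$.

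The sequence $s_j$ grows from $\kappa$ to $s_{n+1}>r\kappa$. Each group multiplies it by $1+g_G\le2^{g_G}$, and the discarded run multiplies it by less than $2$. Hence $\Gamma\ge\log_2(r/2)\ge1$. Take $\pi_G=g_G/\Gamma$. Every $j\in G$ has $w_j\le\omega_G$ and $s_j<2\sigma_G$, so
$$\mathbb E[w_Js_J\theta]\le\sum_G\frac{\pi_G^2}{g_G}=\frac1\Gamma.\qquad∎$$

The second choice explains the logarithm in (1). Either there are many doubling scales from which to sample, or some job is much heavier than the weight it overtakes and is therefore cheap to probe.

**Theorem 2.** *For every $r\ge4$, there is a randomized algorithm that uses only the predicted order, is $104r$-robust, and has consistency at most $1+16\beta/(r-1)^2$.*

**Proof.** *The algorithm.* Run the leaders in order. Let $M$ be the largest level reached so far. Let $M_b$ be the largest ratio in blocks $0,\dots,b$, with $M_{-1}=M_{-2}=0$. While the leader is in block $b$, the algorithm knows the quantity
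$$u=\kappa_b^2(M-M_{b-2}),$$
which we call the *exposure*.

On entering a block with $\kappa_b>1$, draw four independent probes $(J,\theta)$ from Lemma 2. First raise each job $J$ to level $\theta u$ if it is below that level. For the rest of the block, give these jobs just enough work to maintain $e_J\ge\theta u$, and give the remaining capacity to the leader. Blocks with $\kappa_b\le1$ have no probes.

If a job finishes at a level below $M$, raise an *alarm* and finish by WRR.

By (a), $\theta u<M$ whenever $M>0$. Before an alarm, jobs therefore finish in the predicted order and with non-decreasing ratios.

*Consistency.* If the order is correct, every unfinished job has ratio at least $M$, so no alarm occurs. Put $u_b=\kappa_b^2(M_b-M_{b-2})$. A probe in block $b$ uses at most $w_J\theta u_b$ work and overtakes weight at most $s_J$. By (5) and (c), the expected excess over $\mathrm{OPT}$ is at most $4\beta\sum_bu_b$.

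For $M_{b-1}<z<M_b$ we have $N(z)\ge(r-1)\kappa_b$. Since $\kappa_b$ decreases with $b$,
$$\sum_bu_b\le2\sum_b\kappa_b^2(M_b-M_{b-1})\le\frac{2\int N^2}{(r-1)^2}\le\frac{4\,\mathrm{OPT}}{(r-1)^2}.$$
This proves the consistency bound.

*Cost before the alarm.* Now let the instance be arbitrary. Stop at the alarm, or at the end if there is none. Let $k$ be the last leader, $b$ its block, and $u^*$ the exposure at that moment. For $z<M$, write $\kappa(z)=\kappa_{b'}$ if $M$ passed $z$ during block $b'$, and put
$$V=\int_0^M\kappa(z)^2\,dz.$$

Suppose job $a$ was the first to pass $z$, and that it lies in a block $b'\le b-2$. Then the jobs $a,\dots,k-1$ all have ratio above $z$, so
$$N(z)\ge W_a-W_k\ge(q^{b'+1}-q^{b'+2})W_1=q\,\kappa(z).$$
At the other levels, $\kappa(z)\le\kappa_b/q$. Since $q^{-2}\le2$,
$$V\le4\,\mathrm{OPT}+2u^*.\tag{9}$$

The leaders that pass level $z$ have total weight at most $N(z)$. They do so while the unfinished weight is at most $r\kappa(z)$. Work on leaders therefore costs at most
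$$r\int_0^M\kappa(z)N(z)\,dz\le r(V/2+\mathrm{OPT}).$$

By (a), the probe work in block $b'$ is at most $4/\kappa_{b'}$ times the exposure reached there. Each unit of it costs at most $r\kappa_{b'}$. The exposures reached in the blocks sum to at most $2V$, so all probes together cost at most $8rV$. Using (9) and adding the WRR phase,
$$\mathrm{cost}\le r(35\,\mathrm{OPT}+17u^*)+2\,\mathrm{OPT}.\tag{10}$$

*The final exposure.* Fix $v\ge2\,\mathrm{OPT}$. The numbers $u_b=\kappa_b^2(M_b-M_{b-2})$ depend only on the instance. If none exceeds $v$, then $u^*\le v$. Otherwise let $b$ now denote the first index with $u_b>v$.

We have $\kappa_b^2(M_{b-1}-M_{b-2})\le v$, because this quantity is zero for $b=0$ and at most $u_{b-1}$ otherwise. So block $b$ is non-empty and starts with exposure at most $v$. Also $\kappa_b>1$, since $M_b\le\mathrm{OPT}$.

If $u^*>v$, the exposure must therefore cross $v$ inside block $b$ without an alarm. This requires $x_J>\theta v$ for all four probes of that block. By (b),
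$$\Pr[u^*>v]\le(2\,\mathrm{OPT}/v)^2.$$
Integration gives $\mathbb Eu^*\le4\,\mathrm{OPT}$. By (10), the expected cost is at most $(103r+2)\mathrm{OPT}\le104r\,\mathrm{OPT}$. ∎

Take $r=R/104$ when $R\ge416$, and use WRR when $2\le R<416$. Together with Theorem 1, this proves (1).

Predicted lengths allow a probe to be made before the jobs that it protects. The next theorem shows that one probe per window of jobs, drawn from a suitable density, attains the optimal constant.

**Theorem 3.** *If $R\to\infty$ and $\rho=o(R/\log R)$, then $c_{\rm len}(R,\rho)\le1+(3/40+o(1))\rho/R^3$.*

**Proof.** Put $r=R-4\ln R-7$, and assume that $R$ is large. All $o(\cdot)$ terms below are uniform over instances.

*The probe density.* Let $f(v)=1-v/2$ on $[0,1]$ and $f(v)=1/(2v)$ for $v>1$. Direct integration gives
$$\int_0^\infty f^2=\frac56,\qquad \int_0^\infty\!\!\int_0^1sv\,f(v)\,I[sv\le1]\,ds\,dv=\frac5{12}.$$
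Let $(S,Z)$ have density $f(v)I[sv\le1]/m$ at $(s,v)\in[0,1]\times[0,r]$. The normalizing constant is $m=\frac54-\frac1{2r}$. Then
$$\mathbb E[SZ]\le\tfrac13+o(1),\qquad \mathbb EZ\le1+\ln r,$$
and the density of $S$ is at most $1+\ln r$.

*The windows.* Let $0=y_0<y_1\le\dots\le y_n$ be the predicted ratios, with $y_0$ added for convenience. Put
$$t_j=\ln(W_1/W_j),\qquad h=r^{-1/2},\qquad\gamma=4/r.$$
Draw $\xi$ uniformly from $[0,h)$. For each integer $b$, the jobs with
$$t_j\in[\xi+bh-\gamma,\ \xi+(b+1)h)$$
form a *window*, if there are any. Each job lies in at most two windows, and in $1+\gamma/h$ windows on average.

For a window with first job $a$ and last job $\ell$, write
$$W=W_a,\qquad W'=W_{\ell+1},\qquad\Delta=y_\ell-y_{a-1},\qquad\alpha=W/r.$$
Every job $j$ of the window has $W_j\ge e^{-h-\gamma}W$. If $\alpha>1/2$, then also
$$1-W'/W\le h+\gamma+2\rho/r=o(1/\ln r).\tag{11}$$

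*The algorithm.* Run the leaders in order. Just before the first job of each window with $\alpha>1/2$, make one probe with probability $1-1/(2\alpha)$, using fresh randomness.

To make it, draw $(S,Z)$. Arrange the jobs after the window along $[0,W']$, in order, as intervals of lengths $w_j$. Let $J$ be the job at position $SW'$. Raise its level to $DZ$ if it is lower, where
$$D=\frac5{6m^2}\cdot\frac{(\alpha-1/2)^2\Delta}{W'^2}.$$
By (11), $D\le\Delta/r^2$, and so $DZ<y_J$.

If a job $j$ finishes below level $y_j$, or reaches that level without finishing, raise an alarm and finish by WRR.

*Consistency.* If $x=y$, there is no alarm and the jobs finish in order. A probe uses at most $\rho DZ$ work and overtakes weight at most $W-W'+SW'$. By (5) and (11), the expected excess due to a window with $\alpha>1/2$ is at most
$$\Big(1-\frac1{2\alpha}\Big)\rho DW\Big(\frac13+o(1)\Big)=(1+o(1))\,\frac{16}{45}\,\frac{(\alpha-1/2)^3}{\alpha^4}\cdot\frac\rho{r^3}\cdot\frac{W^2\Delta}2.$$
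The function $(\alpha-1/2)^3/\alpha^4$ has maximum $27/128$, at $\alpha=2$, and $\frac{16}{45}\cdot\frac{27}{128}=\frac3{40}$. Moreover, by (4),
$$\mathbb E_\xi\sum_{\rm windows}\frac{W^2\Delta}2\le e^{2(h+\gamma)}\Big(1+\frac\gamma h\Big)\sum_j\frac{W_j^2(y_j-y_{j-1})}2\le(1+o(1))\mathrm{OPT}.$$
Since $r\sim R$, the claimed consistency follows.

*Robustness: work on leaders.* Suppose $x\ne y$, and let $k$ be the first index with $x_k\ne y_k$. The alarm occurs at the latest while $k$ is the leader. Condition on $\xi$. Put $A=\{1,\dots,k\}$ and $B=\{k+1,\dots,n\}$. Call a job $i\in A$ *early* if $t_i\le t_k-\gamma$, and *late* otherwise. The *levels of job $i$* are the points of $(y_{i-1},y_i)$.

Before the alarm, only the leaders $i,\dots,k$ can pass a level $z$ of job $i$. Their work there costs at most $W_iN_A(z)\,dz$. If $i$ is early, then
$$N_A(z)\ge W_i-W_k\ge(1-e^{-\gamma})W_i\ge2W_i/r.\tag{12}$$
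The cost is then at most $\frac r2N_A(z)^2\,dz$.

All late jobs lie in the window whose index $b$ satisfies $t_k\in[\xi+bh,\xi+(b+1)h)$. Let $P$ be the probability that this window's probe is omitted or has $x_J>DZ$. Outside this event, the alarm occurs before any late job runs as leader.

If $\alpha>1/2$, all candidates for $J$ belong to $B$. Cauchy–Schwarz and (4) give, for $\Delta>0$,
$$\Pr[x_J>DZ]\le\frac1{mW'}\int_0^\infty f(v)N_B(Dv)\,dv\le\frac1{mW'}\sqrt{\frac56\cdot\frac{2\,\mathrm{OPT}_B}D}=\frac{\sqrt{2\,\mathrm{OPT}_B/\Delta}}{\alpha-1/2}.$$
Since $\alpha P-\frac12=(\alpha-\frac12)\Pr[x_J>DZ]$, we obtain
$$\Delta\,(\alpha P-1/2)_+^2\le2\,\mathrm{OPT}_B.\tag{13}$$
This holds trivially when $\alpha\le1/2$ or $\Delta=0$.

The expected cost per unit of level, at a level $z$ of a late job, is at most
$$r\alpha P\,N_A(z)\le\frac r2\Big(N_A(z)+N_A(z)^2+(\alpha P-1/2)_+^2\Big).$$
These levels have total length at most $\Delta$. By (4) and (13), all work on leaders before the alarm therefore has expected cost at most
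$$r(\mathrm{OPT}_A+\mathrm{OPT}_B)\le r\,\mathrm{OPT}.$$

*Robustness: work on probes.* Consider first a window that contains only early jobs. Its probe has expected cost at most
$$W\rho D\,\mathbb EZ\le\rho(1+\ln r)W\Delta/r^2.$$
By (12), $N_A(z)\ge W/r$ at the levels of its jobs. Each job lies in at most two windows, so the sum of $W\Delta$ over these windows is at most $2r\int N_A\le2r\,\mathrm{OPT}$. Since $\rho\ln r=o(r)$, their probes have total expected cost at most $\mathrm{OPT}$.

Any other window reached before the alarm contains a late job. Its defining interval meets $(t_k-\gamma,t_k]$, and since $2\gamma<h$ there are at most two such windows. A probe uses at most $p_J$ work. The bound on the density of $S$ shows that each of these probes has expected cost at most
$$W\,\mathbb Ep_J\le\frac W{W'}(1+\ln r)\sum_jw_jp_j\le2(1+\ln r)\,\mathrm{OPT}.$$

Adding the WRR phase, the total expected cost is at most $(r+4\ln r+7)\mathrm{OPT}\le R\,\mathrm{OPT}$. ∎

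Theorems 1 and 3 prove (2) and (3).

As an example, require consistency $1+\varepsilon$ with unit weights and predicted lengths. To leading order, the best deterministic robustness is $\varepsilon^{-1/2}$, and the randomized algorithm of [9] achieves $(3\varepsilon)^{-1/2}$. By (2), the best randomized robustness is $(3/(40\varepsilon))^{1/3}$. At $\varepsilon=10^{-6}$ these leading terms are about $1000$, $577$ and $42$. With arbitrary weights, (1) shows that the best randomized robustness rises to $\Theta\big((\varepsilon\log(1/\varepsilon))^{-1/2}\big)$.
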